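\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newenvironment{pf}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}

\title{Counting Extremists: A Short Proof of the Convergence\\
Criteria for the DeGroot Model with Rebels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Yang, Qu and Yang studied a DeGroot model in which some players, the rebels, move toward the opposite of their neighbors' average opinion. On a strongly connected network, with a confidence level strictly between 0 and 1, all opinions tend to 0.5 if the signed weight matrix does not have the eigenvalue 1, or if some cycle carries an odd number of rebels. We derive both criteria from a single one-paragraph argument: take a limit point of the opinions with as many extremists as possible, and look one step back. The only theorem it uses is that a bounded sequence in $\mathbb{R}^n$ has a convergent subsequence. A second short argument recovers their spectral criterion for confidence level 0.
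\end{abstract}

\section{Introduction}

Repeated averaging is a basic description of how people learn from one another. In the model of DeGroot (1974), every player moves toward the opinions that she observes. Cao, Yang, Qu and Yang (2012) added {\it rebels}, who move toward the opposite of those opinions, and found that a few of them can drive a whole society to the midpoint of the opinion space $[0,1]$. For a strongly connected network and a confidence level strictly between 0 and 1, their main result has two forms: a condition on eigenvalues (their Theorem 2) and a condition on the number of rebels along cycles (their Theorem 3). The proof goes through Neumann series, the location of complex eigenvalues, and the equality case of Wielandt's theorem. Our purpose is to give a simpler proof of these known results.

Once opinions are measured from the midpoint, the model becomes an averaging process on a signed network, a discrete-time version of the model of Altafini (2013). Four other routes to the result are available in that setting.

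The first is {\it lifting} (Hendrickx, 2014; Xia et al., 2016; Liu et al., 2017). One doubles every player, proves that the doubled network is strongly connected, and invokes the classical consensus theorem. The second is {\it cancellation} (Li et al., 2011, Proposition 3 and Lemma 1), the simplest self-contained proof in the literature that we know. One finds two walks with the same ends, equal lengths and opposite signs, expands a power of the updating matrix over walks, bounds each row, passes to a common exponent, and iterates the resulting contraction. The third route first proves that the absolute values of all opinions have a common limit, and then analyzes their signs (Proskurnikov and Cao, 2017; Shi et al., 2019, Theorem 3). The fourth is folklore: Wielandt's theorem can be replaced by an inspection of the largest coordinates of a complex eigenvector, in the manner of Taussky (1949). This is short, but it only bounds the spectral radius. Convergence must still be obtained from the Jordan form or a substitute for it.

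Our proof, Lemma 2 below, applies the updating rule once, to one well-chosen vector. It needs no walks, matrix powers, contraction estimates, spectral theory or consensus theorem. If the opinions do not tend to the midpoint, it produces a vector of signs, and each of the two criteria follows from that vector in a line. In particular, we never need the graph-theoretic lemma that builds such a vector from a condition on cycles.

The ingredients are familiar. The invariance of the set of limit points underlies the principle of LaSalle (1976). Keeping track of the players who hold extreme values is a standard device for unsigned consensus; see Moreau (2005). The closest argument for signed networks is that of Shi et al. (2019), which also starts from the monotonicity of the largest absolute opinion. What we add is the choice of a limit point with the {\it most} extremists. This choice replaces the propagation of estimates through the network, and it settles the absolute values and the signs together.

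Section \ref{description} fixes the model and the notation. Section \ref{result} proves the key lemma and then the three theorems of Cao et al. (2012), under their original numbers. Section \ref{conclusion} contains closing remarks.

\section{Model Description and Preliminaries\label{description}}

Let $N=\{1,\dots,n\}$ be the set of players, and let $A$ be a nonnegative $n\times n$ matrix with zero diagonal and all row sums equal to 1. If $A_{jk}>0$, we call $k$ a {\it neighbor} of $j$ and write $j\to k$. These are the edges of the digraph $\G(A)$, and all cycles are directed. A nonempty set of players is {\it closed} if it contains every neighbor of each of its members. If $\G(A)$ is strongly connected, the only closed set is $N$.

Player $j$ starts from an opinion $x_j(0)\in[0,1]$. Given a {\it confidence level} $\lambda\in[0,1]$, she updates by
\begin{equation}\label{dm}
x_j(t+1)=\begin{cases}
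\lambda x_j(t)+(1-\lambda)\sum_k A_{jk}x_k(t)&\text{if $j$ is a conformist},\\[2pt]
\lambda x_j(t)+(1-\lambda)\bigl(1-\sum_k A_{jk}x_k(t)\bigr)&\text{if $j$ is a rebel}.
\end{cases}
\end{equation}
The dynamic is {\it convergent} if $x(t)$ has a limit for every $x(0)$. It {\it converges to the mean} if this limit is always $\frac12\one$, where $\one=(1,\dots,1)^T$.

Put $s_j=1$ for a conformist and $s_j=-1$ for a rebel. Let $S=\mathrm{diag}(s_1,\dots,s_n)$, which is the matrix $2U-I$ of Cao et al. (2012). In terms of $y(t)=x(t)-\frac12\one$, rule (\ref{dm}) reads $y(t+1)=By(t)$, where
\begin{equation}\label{avg}
(Bz)_j=\lambda z_j+(1-\lambda)\sum_k A_{jk}\,(s_jz_k).
\end{equation}
Thus $(Bz)_j$ is a weighted average of $z_j$ and the numbers $s_jz_k$ with $j\to k$. We write $\|z\|=\max_j|z_j|$, and use $\sigma(\cdot)$ and $\rho(\cdot)$ for the spectrum and the spectral radius.

The first of the next two notions is from Cao et al. (2012), and the second goes back to Harary (1953).

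\stmt{Definition 1}{The digraph $\G(A)$ is rebel-bipartite if every cycle has an even number of rebels. A closed set $E$ is balanced if there are signs $v_j\in\{1,-1\}$, $j\in E$, such that
\begin{equation}\label{bal}
v_j=s_jv_k\qquad\text{whenever } j\in E \text{ and } j\to k.
\end{equation}}

By a {\it limit point} we mean the limit of a convergent subsequence of $y(0),y(1),\dots$.

\stmt{Lemma 1}{For any initial opinions, $\|y(t)\|$ tends to some $M\geq0$. Limit points exist, and all have norm $M$. Every limit point $w$ equals $Bz$ for some limit point $z$.}

\begin{pf}
Since (\ref{avg}) is an average, $\|Bz\|\leq\|z\|$ for all $z$. So $\|y(t)\|$ is nonincreasing and $y(t)$ is bounded, which gives the first two assertions. If $y(t_i)\to w$, pass to a subsequence along which $y(t_i-1)$ converges, and let $z$ be its limit.
\end{pf}

The {\it extremists} of a limit point $w$ are the players in the nonempty set $E(w)=\{j:|w_j|=M\}$.

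\section{Main Results\label{result}}

The following lemma is the whole argument for $0<\lambda<1$. It assumes no connectivity.

\stmt{Lemma 2}{Let $0<\lambda<1$. If dynamic (\ref{dm}) does not converge to the mean, then some closed set is balanced. In particular, if $\G(A)$ is also strongly connected, then $N$ is balanced.}

\begin{pf}
Take initial opinions for which $M>0$. Choose a limit point $w$ with as many extremists as possible, and write $w=Bz$ with $z$ a limit point. Let $j\in E(w)$. By (\ref{avg}), $w_j=\pm M$ is an average, with positive weights, of $z_j$ and the numbers $s_jz_k$ with $j\to k$. All these numbers lie in $[-M,M]$, so all of them equal $w_j$:
\[
z_j=s_jz_k=w_j=\pm M\qquad\text{whenever } j\in E(w)\text{ and } j\to k.
\]
Hence $E(z)$ contains the members of $E(w)$ and all their neighbors. But $z$ has no more extremists than $w$. So $E(w)$ is closed, and the signs $v_j=z_j/M$ show that it is balanced.
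\end{pf}

We now read off the theorems, first for a society of rebels and then for a mixed one. Cao et al. (2012) state Theorems 1(ii) and 2(ii) for $\lambda\neq0$. The value $\lambda=1$ must be excluded there too, because opinions then never move. Apart from this correction, no hypothesis is added below.

\subsection{The special case with all rebels}

\stmt{Theorem 1}{Let all players be rebels, and let $\G(A)$ be strongly connected.

(i) If $\lambda=0$, dynamic (\ref{dm}) is not convergent.

(ii) If $0<\lambda<1$ and dynamic (\ref{dm}) does not converge to the mean, then $-1\in\sigma(A)$, and $N$ splits into two nonempty parts such that every edge joins different parts.}

\begin{pf}
(i) Starting from $\one$, the opinions alternate between $\one$ and $\mathbf{0}$.

(ii) Lemma 2 gives signs with $v_j=-v_k$ on every edge. So $Av=-v$, and the two values of $v$ define the two parts.
\end{pf}

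A digraph with such a splitting is cyclically 2-partite, and it is not aperiodic because all its cycles have even length. Thus part (ii) also contains Corollaries 1 and 2 of Cao et al. (2012), the first with the same exclusion of $\lambda=1$.

\subsection{The general case with partial rebels}

\stmt{Theorem 2}{Let $\G(A)$ be strongly connected. Dynamic (\ref{dm}) converges to the mean in each of the following cases.

(i) $\lambda=0$ and $\rho(SA)\neq1$.

(ii) $0<\lambda<1$ and $1\notin\sigma(SA)$.}

\noindent{\bf Proof of (ii).} Otherwise Lemma 2 gives $v\in\{1,-1\}^n$ satisfying (\ref{bal}). Then $(SAv)_j=\sum_kA_{jk}s_jv_k=v_j$ for all $j$, so $1\in\sigma(SA)$.\hfill$\Box$

\stmt{Theorem 3}{Let $\G(A)$ be strongly connected. If $0<\lambda<1$ and dynamic (\ref{dm}) does not converge to the mean, then $\G(A)$ is rebel-bipartite. In particular, $\G(A)$ is rebel-bipartite whenever $\lambda\neq0$ and the dynamic is not convergent.}

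\begin{pf}
By Lemma 2, there are signs satisfying (\ref{bal}) on every edge. Multiplying (\ref{bal}) around a cycle $C$ gives $\prod_{j\in C}s_j=1$, so $C$ has an even number of rebels. The last assertion follows because the dynamic is convergent when $\lambda=1$.
\end{pf}

Only the boundary case $\lambda=0$ of Theorem 2 remains. It is an instance of the textbook fact that the powers of a matrix of spectral radius less than 1 tend to zero. To avoid quoting that fact, we deduce it from Lemma 1. The device, a pigeonhole argument on the faces of a cube, is known from the study of matrix products under polytope norms; see Lagarias and Wang (1995).

\medskip
\noindent{\bf Proof of Theorem 2(i).} Here $B=SA$. The inequality $\|Bz\|\leq\|z\|$ holds for complex $z$ too, so $\rho(B)\leq1$, and every row of every power of $B$ has absolute sum at most 1.

Suppose that $M>0$ for some initial opinions. Lemma 1 gives limit points $z^{(0)},z^{(1)},\dots$ with $z^{(r)}=Bz^{(r+1)}$. Two terms of this sequence have the same set $E$ of extremists and the same signs on $E$. Call them $w$ and $z$, where $w=B^pz$ and $p\geq1$. For $j\in E$,
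\[
M=|w_j|\leq\sum_k|(B^p)_{jk}|\,|z_k|\leq M.
\]
Since $|z_k|<M$ outside $E$, this forces $(B^p)_{jk}=0$ for $k\notin E$. So $B^p$ is block triangular, and its block on $E$ fixes the nonzero vector $(z_j)_{j\in E}=(w_j)_{j\in E}$. Hence $1\in\sigma(B^p)$ and $\rho(B)=1$, contrary to the hypothesis.\hfill$\Box$

\subsection{Further discussions}

The proofs of Lemmas 1 and 2 are unchanged if each player $j$ uses her own confidence level $\lambda_j\in(0,1)$ in (\ref{dm}). Adding the standard converse gives an exact criterion for every network. Criteria of this kind are known for signed networks (Li et al., 2011; Xia et al., 2016), where they are obtained by decomposing the updating matrix into blocks. Lemma 2 makes the decomposition unnecessary.

\stmt{Corollary 1}{Let $\G(A)$ be arbitrary, and let each player $j$ have a confidence level $\lambda_j\in(0,1)$. The dynamic converges to the mean if and only if every closed set contains a cycle with an odd number of rebels.}

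\begin{pf}
If the dynamic does not converge to the mean, Lemma 2 gives a balanced closed set. As in Theorem 3, each of its cycles has an even number of rebels.

Conversely, suppose that some closed set contains no cycle with an odd number of rebels. Let $E$ be a minimal closed subset of it. The players reachable from any member of $E$ form a closed subset of $E$, so $E$ is strongly connected. Give the edge $j\to k$ the sign $s_j$, and give a walk the product of the signs of its edges. Every closed walk in $E$ decomposes into cycles and so has sign 1. Fix $r\in E$, and for $j\in E$ let $v_j$ be the sign of a walk from $j$ to $r$. This does not depend on the walk, as one sees by appending a fixed walk from $r$ to $j$. Hence (\ref{bal}) holds. If $y_j(0)=v_j/2$ for all $j\in E$, the opinions in $E$ never change, and they differ from $\frac12$.
\end{pf}

Convergence to the mean is automatically geometric. Indeed, it implies $B^t\to0$, so all absolute row sums of some power of $B$ are at most $\frac12$. Our argument does not give an explicit rate. For quantitative bounds, see Li et al. (2011) and Liu et al. (2017).

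\section{Conclusions\label{conclusion}}

When the confidence level is strictly between 0 and 1, a player can be an extremist only if she and all her neighbors were extremists one step earlier, with matching signs. If the opinions do not tend to the midpoint, then at a limit point with the most extremists these players form a closed and balanced set. Both convergence criteria of Cao et al. (2012) for such confidence levels say that no such set exists.

Lemmas 1 and 2 do not use linearity. They hold for any continuous updating rule under which the new value of $y_j$ lies between the least and the greatest of $y_j$ and the numbers $s_jy_k$ with $j\to k$, and strictly between them when they differ. They do not cover the rebels who jump to 0 or 1, proposed at the end of Cao et al. (2012), whose rule is neither continuous nor an average.

\end{document}
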